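\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{natbib}
\let\cite\citep
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amsthm}
\usepackage{fullpage}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\rmB}{\mathrm{B}}
\newcommand{\rmS}{\mathrm{S}}
\newcommand{\FB}{\mathrm{FB}}
\newcommand{\SB}{\mathrm{SB}}
\newcommand{\expost}{\textit{ex post}}
\newcommand{\exante}{\textit{ex ante}}
\newcommand{\interim}{\textit{interim}}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}

\title{Approximately Efficient Mechanisms for\\ Fully Substitutable Trading Networks of Bounded Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study how much of the value of a trading network can be realized without subsidy when the valuations of the firms are private. Suppose that the valuations are fully substitutable and that no chain of potential trades visits more than $d$ distinct firms. We prove that, for every finitely supported prior, some mechanism that is Bayesian incentive compatible, \interim{} individually rational, and \exante{} weakly budget balanced obtains at least a $(60\log_2(2d))^{-d}$ fraction of the expected efficient value. The fraction does not depend on the numbers of firms, trades, or types, and the types may be arbitrarily correlated. We also show that the best possible fraction decays at least exponentially in $d$, and that no positive fraction can be guaranteed, even for $d=2$, if a single buyer is allowed an XOS valuation.
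\end{abstract}

\section{Introduction}

In a trading network, a good may pass through several firms before it creates any value, and each of those firms weighs it against its other purchases and sales. The theory of such networks rests on \emph{full substitutability}. Under this condition, a competitive equilibrium exists and selects an efficient set of trades \cite{hatfield2013}.

That theory treats the valuations of the firms, or their types, as known. \citet{osogami2022} ask what can be done when the types are private. They seek an efficient and truthful mechanism, run by an Independent Party (IP), that has weak budget balance (WBB) and individual rationality (IR). They show that these requirements conflict \expost{}, and they give a linear program (LP) that searches for a mechanism with \exante{} WBB and \interim{} IR. This LP can be infeasible. Suitable correlation between the types can restore efficiency \cite{cremer1988}, but with independent types even one seller and one buyer must generally give up some value \cite{myerson1983}.

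Our goal is to bound how much a whole network must give up. We keep \exante{} WBB and \interim{} IR, require Bayesian Nash incentive compatibility (BNIC), and compare the best such mechanism (the second best, $\SB$) with the efficient allocation (the first best, $\FB$). Both are measured relative to no trade, so they are gains from trade. The loss could plausibly grow with the size of the network, since every firm earns an information rent and one report can change trades far away. We show that under full substitutability the ratio is bounded in terms of the \emph{depth} $d$ alone, the largest number of distinct firms on a chain of trades:
\begin{align}
  \SB \ge \bigl(60\log_2(2d)\bigr)^{-d}\,\FB
  \qquad\text{for every finitely supported prior.}
  \label{eq:main}
\end{align}

The main obstacle is that valuations are not additive across trades. The dual of the design problem assigns each firm a way of misreporting, and we must find allocation rules under which the truth does much better than these misreports. When the value comes from very rare types, such rules serve very few firms. The partners of those firms are then left with only a few trades, which they may value quite differently from the same trades within a full bundle. The resulting error recurs at every level of rarity.

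We control this error with fractional trades, which full substitutability allows us to implement by lotteries. Every participating firm receives a small fraction of one averaged allocation, and the rare firms receive a larger, fixed fraction. The main error at each level of rarity is then an increment of a single concave function, so that the errors telescope.

\paragraph{Contributions}
Our contributions are threefold. First, we prove \eqref{eq:main} for fully substitutable networks, with or without cycles and under arbitrary correlation (Theorem~\ref{thm:main}). To our knowledge, no published guarantee independent of the size of the market covers this class, or even its two-sided case with general gross substitutes valuations. Second, we show how to raise the trades of a random set of firms in such a network while controlling the expected trades and the expected value of every other firm (Lemmas~\ref{lem:tier}--\ref{lem:random}). Third, we delimit the result. The guarantee must decay at least exponentially in $d$ (Theorem~\ref{thm:depth}), so the exponent in \eqref{eq:main} is optimal up to a factor $O(\log\log d)$. Moreover, no guarantee in terms of depth exists if substitutability is weakened to XOS for one buyer (Theorem~\ref{thm:xos}).

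The mechanism of Theorem~\ref{thm:main} solves an LP that uses the prior and can be exponentially large. We make no claim about dominant strategies or polynomial running time, and we have not optimized the constants.

\paragraph{Related Work}
Stability and equilibrium in trading networks are studied by \citet{ostrovsky2008}, \citet{hatfield2013,hatfield2019}, and \citet{candogan2021}. \citet{schlegel2022} obtains incentive compatibility for terminal firms. \citet{babaioff2005} give truthful and budget-balanced auctions for supply chains of single-parameter firms, with an efficiency bound that needs many efficient trades in each market.

For one seller and one buyer with independent values, \citet{deng2022} prove that $\SB/\FB$ is at least a constant, and \citet{liu2026a} show that the exact constant is $1/2$. \citet{bei2026} and \citet{liu2026b} extend this to single-parameter matching markets. Multi-dimensional types are treated by \citet{cai2021} and \citet{rubinstein2026}; the latter obtain a constant for one additive seller and XOS buyers under independence across items.

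The closest work is that of \citet{bergemann2026}, who prove the bound $1/2$ for two-sided markets with additive valuations, public downward-closed constraints, and types independent across agents. Where both results apply, their constant is much better than ours. Their model has no intermediaries, no private capacities or other non-additive valuations, and no correlation between agents.

From \citet{bergemann2026} we take the idea of bounding every dual solution in the framework of \citet{cai2016} by reading it as a continuous-time Markov chain on types and then thinning the market. Our chains run in the opposite direction, from types to reports. Reading multipliers as deviations in this way goes back to \citet{myerson1997}; see also \citet{rahman2012} on undetectable deviations. The thinning step of \citet{bergemann2026} relies on additivity, and the averaging and telescoping argument of Sections~\ref{sec:average}--\ref{sec:rare} is what replaces it.

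\section{Trading Networks}
\label{sec:networks}

We use the model of \citet{hatfield2013} in the notation of \citet{osogami2022}. There are a finite set $\calN$ of firms and a finite nonempty set $\Omega$ of trades. Each trade $\omega$ has a seller $\rmS(\omega)$ and a different buyer $\rmB(\omega)$, and two firms may share many trades. For $\Phi\subseteq\Omega$, we write $\Phi_{i\to}$ for the sales of firm $i$ in $\Phi$, $\Phi_{\to i}$ for its purchases, and $\Phi_i$ for their union. A type of firm $i$ is a valuation $v_i:2^\Omega\to\R$ with $v_i(\emptyset)=0$ and $v_i(\Phi)=v_i(\Phi_i)$.

A function $G$ on a box in $\R^m$ is submodular if $G(p\vee p')+G(p\wedge p')\le G(p)+G(p')$, where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum.
\begin{definition}
  A valuation $v_i$ is fully substitutable if its indirect utility
  \begin{align}
    v_i^*(p) \equiv \max_{\Phi\subseteq\Omega}\Bigl\{ v_i(\Phi)+\sum_{\omega\in\Phi_{i\to}}p_\omega-\sum_{\omega\in\Phi_{\to i}}p_\omega \Bigr\}
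  \end{align}
  is submodular in the prices $p\in\R^{\Omega_i}$.
\end{definition}
\citet{hatfield2019} show that this is equivalent to the usual definition, under which purchases substitute for one another, sales substitute for one another, and purchases complement sales. The property is preserved when $v_i$ is multiplied by a nonnegative number or an additive valuation is added to it.

We use two published results. First, if all valuations are fully substitutable, then a competitive equilibrium exists: there are prices $p$ and a set $\Phi$ that attains the maximum in $v_i^*(p)$ for every $i$ \cite{hatfield2013}. Second, if $G(p,u)$ is submodular in $(p,u)$ and $\inf_p G(p,u)$ is finite, then this infimum is submodular in $u$ \cite{topkis1978}.

\begin{definition}
  A chain is a sequence of firms, possibly with repetitions, in which each firm is the seller of some trade in $\Omega$ whose buyer is the next firm. The depth $d\ge2$ of the network is the largest number of distinct firms on a chain.
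\end{definition}

\begin{example}
  A two-sided market with gross substitutes valuations is fully substitutable and has depth two. A market in which manufacturers sell to distributors and distributors sell to retailers has depth three, however many firms and goods it contains. A distributor's type may specify, among other things, a convex cost of its total throughput. Its effective capacity is then private.
\end{example}

\section{Mechanisms with IP}
\label{sec:mechanisms}

Each firm has a finite set $\calV_i$ of types. The profile $v$ is drawn from a commonly known prior $q$ on $\calV\equiv\times_{i\in\calN}\calV_i$, and firm $i$ observes $v_i$. We do not assume that $q$ is a product or has full support.

\subsection{Direct Mechanisms}

A mechanism $(\phi,\tau)$ maps each profile $v$ of reports to a random set of trades $\phi(v)$ and to payments $\tau_i(v)\in\R$ from the firms to IP. Payments between firms can be routed through IP and are omitted \cite[Theorem~1]{osogami2022}. Firms are risk neutral. For $s,s'\in\calV_i$, let
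\begin{align}
  U_i(s,s')\equiv\sum_{v_{-i}}q(s,v_{-i})\Bigl(\E\bigl[s(\phi(s',v_{-i}))\bigr]-\tau_i(s',v_{-i})\Bigr).
  \label{eq:U}
\end{align}
This is the expected utility of type $s$ when it reports $s'$, multiplied by the probability of $s$.

\subsection{Desirable Properties}

We call a mechanism \emph{feasible} if it satisfies BNIC, \interim{} IR, and \exante{} WBB, which respectively require
\begin{align}
  U_i(s,s)&\ge U_i(s,s'), && \forall i\in\calN,\ \forall s,s'\in\calV_i, \label{eq:bnic}\\
  U_i(s,s)&\ge 0, && \forall i\in\calN,\ \forall s\in\calV_i, \label{eq:ir}\\
  \E\Bigl[\sum_{i\in\calN}\tau_i(v)\Bigr]&\ge0. \label{eq:wbb}
\end{align}
The first best and the second best are
\begin{align}
  \FB\equiv\E\Bigl[\max_{\Phi\subseteq\Omega}\sum_{i\in\calN}v_i(\Phi)\Bigr],
  \qquad
  \SB\equiv\max_{(\phi,\tau)\text{ feasible}}\E\Bigl[\sum_{i\in\calN}v_i(\phi(v))\Bigr].
  \label{eq:SB}
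\end{align}
The second problem is an LP in the payments and the probabilities $\Pr[\phi(v)=\Phi]$. It is bounded, and never trading is feasible. Hence the maximum is attained and $\SB\ge0$.

\section{Impossibility}
\label{sec:impossibility}

We begin with what cannot be guaranteed. A long chain needs the consent of many firms, and it therefore suffers from the failure that \citet{rob1989} and \citet{mailath1990} found for public projects. The following is a simple version of their argument.

\begin{theorem}
  For every $d\ge2$, there is a network of depth $d$ with independent, fully substitutable types for which $\FB>0$ and $\SB\le 4d\,e^{-d/18}\,\FB$.
  \label{thm:depth}
\end{theorem}
\begin{proof}
  Let firm $i$ sell one trade to firm $i+1$ for $i=1,\dots,d-1$, and let $B_1,\dots,B_d$ be independent fair bits. Firm $i$ has value $B_i-\frac12$ if all of its trades are conducted, $0$ if none is, and $-d$ otherwise. The two end firms are additive. The payoff of a middle firm is supermodular in its two trade indicators, its selling price, and the negative of its buying price. Its indirect utility is thus supermodular in the last two variables, and so is submodular in the two prices.

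  Fix a feasible mechanism with expected total value $W$, and let $I_i$ indicate that all trades of $i$ are conducted. The type with $B_i=1$ can imitate the type with $B_i=0$, whose utility is nonnegative. So firm $i$ has expected utility at least $\E[(1-B_i)I_i]$, and WBB gives $W\ge\sum_i\E[(1-B_i)I_i]$. With $X$ the number of firms that conduct some but not all of their trades, we obtain
  \begin{align}
    W\le 2W-\sum_i\E[(1-B_i)I_i]=\E\Bigl[\sum_i(3B_i-2)I_i-2dX\Bigr].
  \end{align}
  If some but not all trades in $\Omega$ are conducted, then $X\ge1$ and the bracket is negative. Therefore $W\le d\,\Pr[\sum_iB_i>2d/3]\le d\,e^{-d/18}$ by Hoeffding's inequality. Finally, $\FB\ge\E[\max\{0,\sum_iB_i-d/2\}]\ge1/4$.
\end{proof}

Bounded depth alone is not enough, even when no firm sees its trades as complements. A buyer's valuation is XOS if it is a maximum of nonnegative additive valuations. Such valuations are subadditive, and they include all monotone gross substitutes valuations.

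\begin{theorem}
  For every integer $T\ge1$, there is a network of depth two with independent, finitely supported types, consisting of one XOS buyer and sellers with one trade each, for which $\FB>0$ and $\SB\le 4\,\FB/(T+1)$.
  \label{thm:xos}
\end{theorem}
\begin{proof}
  Let $X=2^{-T-1}K/j$, where $j$ is uniform on $\{1,\dots,K\}$. Then $z\Pr[X\ge z]\le2^{-T-1}$ for all $z$. Choose $K$ so large that $\mu\equiv\E[X]\ge T+2$.

  The trades form groups $\Gamma_1,\dots,\Gamma_T$ of size $N$. The seller of $\omega\in\Gamma_k$ has cost $C-2^kX_\omega/N$, where the $X_\omega$ are independent copies of $X$. Choose $N$ so large that the group averages $\bar X_k$ satisfy $\sum_k2^k\,\E|\bar X_k-\mu|\le1$. The buyer has type $t<T$ with probability $2^{-t}$ for $t\ge1$, and type $T$ with probability $2^{1-T}$. Type $t$ has the XOS valuation
  \begin{align}
    v^t(\Phi)=\max_{1\le k\le t}\Bigl\{C\,|\Phi\cap\Gamma_k|+(2^t-2^k)\,I\{\Phi\cap\Gamma_k\ne\emptyset\}\Bigr\},
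  \end{align}
  where $I\{\cdot\}$ is the indicator.

  We measure values and payments net of a price $C$ per conducted trade, which changes neither the utilities nor the budget. Call $\Phi$ \emph{good for $t$} if $\emptyset\ne\Phi\subseteq\Gamma_k$ for some $k\le t$. The buyer's net value is then $2^t-2^k$. Choose $C$ so large that every other nonempty set has negative total value, and hence negative net value for the buyer. Conducting $\Gamma_t$ shows that $\FB\ge\mu\,\E[2^t]=(T+1)\mu$.

  Fix a feasible mechanism. Let $x_t$ be the probability that type $t$ receives a set good for $t$. Let $R=2^k$ if the outcome is good for the realized type and lies in $\Gamma_k$, and let $R=0$ otherwise. We have $v^{t+1}\ge v^t$, with difference $2^t$ on the sets good for $t$. By BNIC and IR, type $t$ therefore has utility at least $\sum_{s<t}2^sx_s$. Since $\Pr[t>s]=2^{-s}$ for $s<T$, the buyer's expected utility is at least $\sum_{s<T}x_s$. Its expected net value is at most $\sum_{t<T}x_t+2x_T-\E[R]$, so its expected net payment is at most $2-\E[R]$.

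  A seller in $\Gamma_k$ is a single-parameter agent with net value $2^kX_\omega/N$. Its expected net payment is at most the revenue of the best posted price \cite{myerson1981}, which is at most $2^{k-T-1}/N$. The sellers thus pay at most $1$ in total, and WBB gives $\E[R]\le3$. The expected total value is at most
  \begin{align}
    \E[2^t]+\mu\,\E[R]+\sum_k2^k\,\E|\bar X_k-\mu|\le T+2+3\mu\le4\mu,
  \end{align}
  which proves the theorem.
\end{proof}

From here on, all types are fully substitutable.

\section{Fractional Trades}
\label{sec:fractional}

This section contains every use of full substitutability in the proof of \eqref{eq:main}. We fix a profile $v$ throughout the section.

\subsection{Rounding}

For $y\in[0,1]^\Omega$, let $\bar v_i(y)$ be the maximum of $\E[v_i(\Phi)]$ over random sets $\Phi$ whose indicator vector $\one_\Phi$ has mean $y$. This concave closure is continuous and concave, depends only on the coordinates in $\Omega_i$, and satisfies $\bar v_i(\one_\Phi)=v_i(\Phi)$. By LP duality,
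\begin{align}
  \bar v_i(y)=\min_{p\in\R^{\Omega_i}}\Bigl\{v_i^*(p)-\sum_{\omega\in\Omega_{i\to}}p_\omega y_\omega+\sum_{\omega\in\Omega_{\to i}}p_\omega y_\omega\Bigr\}.
  \label{eq:closure}
\end{align}
A standard consequence of equilibrium existence is that one lottery attains the closures of all firms at once. Formally,

\begin{lemma}
  For any $y\in[0,1]^\Omega$, there is a random set $\Phi$ with $\E[\one_\Phi]=y$ and $\E[v_i(\Phi)]=\bar v_i(y)$ for all $i\in\calN$.
  \label{lem:round}
\end{lemma}
\begin{proof}
  Let $\xi\in\R^\Omega$. Add $\xi_\omega$ to the seller's value for each trade $\omega$, and let $(p,\Psi)$ be a competitive equilibrium for these modified valuations. At prices $p$, no firm prefers any lottery to $\Psi$. Summing over the firms cancels the prices and gives
  \begin{align}
    \xi\cdot y'+\sum_i\bar v_i(y')\le\xi\cdot\one_\Psi+\sum_iv_i(\Psi),\qquad\forall y'\in[0,1]^\Omega.
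  \end{align}
  Hence $\sum_i\bar v_i$ and the concave closure of $\sum_iv_i$ have the same maximum after any linear function is added. Both are continuous and concave, so they are equal. Take $\Phi$ attaining the closure of $\sum_iv_i$ at $y$. The inequalities $\E[v_i(\Phi)]\le\bar v_i(y)$ sum to an equality, so each is an equality.
\end{proof}

\subsection{Random Sets of Firms}

We divide the firms into tiers $\calN_1,\dots,\calN_d$. Call a strongly connected component of the seller-to-buyer graph a \emph{block}; in an acyclic network, each block is one firm. Let $\ell(B)\le d$ be the largest number of distinct firms on a chain that ends in block $B$. Place one member of $B$ in each of the tiers $\ell(B)-|B|+1,\dots,\ell(B)$. A trade from a block $B'$ to a different block $B$ implies
\begin{align}
  \ell(B')\le\ell(B)-|B|.
  \label{eq:blocks}
\end{align}

A \emph{$\theta$-sample} of a set contains each element independently with probability $\theta$. The next lemma moves a sample of one tier from a lower allocation to a higher one, and lets the other firms adjust.

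\begin{lemma}
  Let $a\le b$ be vectors in $[0,1]^\Omega$, and let $S$ be a $\theta$-sample of $\calN_k$. There is a vector $y=y(S)$ such that
  \begin{enumerate}
    \item[(i)] $a\le y\le b$, $y=b$ on $\Omega_i$ for $i\in S$, and $y=a$ on $\Omega_i$ for $i\in\calN_k\setminus S$;
    \item[(ii)] $\E[y]=(1-\theta)a+\theta b$, and $\E[\bar v_i(y)]\ge(1-\theta)\bar v_i(a)+\theta\,\bar v_i(b)$ for all $i\in\calN$.
  \end{enumerate}
  \label{lem:tier}
\end{lemma}
\begin{proof}
  The maps $y(\cdot)$ satisfying (i) form a compact convex set. Hence the pairs $(\E[y],r)$ with $r_i\le\E[\bar v_i(y)]$ for all $i$ form a closed convex set. By the separation theorem, it suffices to prove the following. For any $\xi\in\R^\Omega$ and $c\in\R_{\ge0}^\calN$, the function $G(y)=\xi\cdot y+\sum_ic_i\bar v_i(y)$ satisfies
  \begin{align}
    \E[G(y)]\ge(1-\theta)G(a)+\theta\,G(b)
    \label{eq:separate}
  \end{align}
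  for some map with property (i). We may use additional randomness, because $G$ is concave and $y$ can be replaced by $\E[y\mid S]$.

  Call a block \emph{middle} if it meets $\calN_k$. Let $\calN^-$ consist of the firms in blocks with $\ell(B)<k$, and $\calN^+$ of the firms in blocks with $\ell(B)-|B|\ge k$. These three classes partition the firms. By \eqref{eq:blocks}, firms in $\calN^-$ buy only from $\calN^-$, firms in $\calN^+$ sell only to $\calN^+$, and no trade joins two different middle blocks.

  Let $\Omega^-$ and $\Omega^+$ be the trades internal to $\calN^-$ and $\calN^+$, and let $\Omega^0$ be the rest. Partition $\Omega^0$ into groups: all trades involving one middle block form a group, and each trade from $\calN^-$ to $\calN^+$ is a group by itself. Select the group of a middle block if its member in $\calN_k$ lies in $S$, and select every other group independently with probability $\theta$. Define $u\in[0,1]^{\Omega^0}$ to equal $b$ on the selected groups and $a$ on the others.

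  Set $y=u$ on $\Omega^0$. On $\Omega^-$ and $\Omega^+$, choose $y$ between $a$ and $b$ to maximize $G$. Then (i) holds. The terms of $G$ for firms in middle blocks, and the linear terms on $\Omega^0$, satisfy \eqref{eq:separate} with equality. The remaining terms equal $G^-(u)+G^+(u)$, where $G^\pm(u)$ is the maximized value of $\sum_{\omega\in\Omega^\pm}\xi_\omega y_\omega+\sum_{i\in\calN^\pm}c_i\bar v_i(y)$.

  We claim that $G^-$ and $G^+$ are submodular. By \eqref{eq:closure} and the minimax theorem,
  \begin{align}
    G^-(u)=\inf_{(p^i)_{i\in\calN^-}}\Bigl\{
    &\sum_{i\in\calN^-}(c_iv_i)^*(p^i)
    +\sum_{\omega\in\Omega^-}\max_{a_\omega\le y_\omega\le b_\omega}y_\omega\bigl(\xi_\omega+p^{\rmB(\omega)}_\omega-p^{\rmS(\omega)}_\omega\bigr)\notag\\
    &-\sum_{\omega\in\Omega^0:\ \rmS(\omega)\in\calN^-}p^{\rmS(\omega)}_\omega u_\omega\Bigr\}.
  \end{align}
  The terms of the first sum are submodular by full substitutability. Those of the second are convex functions of a difference of two variables, and are therefore submodular. Each term $-p_\omega u_\omega$ is also submodular. Hence $G^-$ is submodular. For $G^+$, the last terms are instead $+p^{\rmB(\omega)}_\omega u_\omega$. Negating all prices restores the minus sign and preserves the submodularity of the other terms, so $G^+$ is submodular as well.

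  Since $a\le b$, both $G^-$ and $G^+$ are submodular as functions of the set of selected groups. Add the groups in a fixed order. The marginal value of a group given the selected earlier groups is at least its marginal value given all earlier groups. Taking expectations gives $\E[G^\pm(u)]\ge(1-\theta)G^\pm(a)+\theta\,G^\pm(b)$, where $a$ and $b$ are restricted to $\Omega^0$; this is the sampling inequality of \citet{feige2011}. Finally, $a$ and $b$ are themselves allowed choices on $\Omega^\pm$, which yields \eqref{eq:separate}.
\end{proof}

Applying this lemma one tier at a time gives the two facts that we need.

\begin{lemma}
  Let $S$ be a $\theta$-sample of $\calN$.
  \begin{enumerate}
    \item[(a)] Let $W(S)$ be the maximum of $\sum_iv_i(\Phi)$ over sets $\Phi$ of trades between firms in $S$. Then $\E[W(S)]\ge\theta^d\,W(\calN)$.
    \item[(b)] Let $a\le b$ be in $[0,1]^\Omega$, and let $\beta=1-(1-\theta)^{d-1}$. There is $y=y(S)$ with $a\le y\le b$ and $y=b$ on $\Omega_i$ for $i\in S$. If $\theta<1$, then in addition, for every $i\in\calN$,
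    \begin{align}
      \E[y\mid i\notin S]&=(1-\beta)a+\beta b\quad\text{on }\Omega_i,\label{eq:boost-mean}\\
      \E[\bar v_i(y)\mid i\notin S]&\ge(1-\beta)\bar v_i(a)+\beta\,\bar v_i(b).\label{eq:boost-value}
    \end{align}
  \end{enumerate}
  \label{lem:random}
\end{lemma}
\begin{proof}
  For (a), let $y^0$ be the indicator of an efficient set. For $k=1,\dots,d$, obtain $y^k$ by applying Lemma~\ref{lem:tier} to the pair $0\le y^{k-1}$ and the sample $S\cap\calN_k$, which is independent of $y^{k-1}$. Then $\E[\sum_i\bar v_i(y^d)]\ge\theta^dW(\calN)$. The vector $y^d$ vanishes on the trades of all firms outside $S$, so Lemma~\ref{lem:round} gives $\sum_i\bar v_i(y^d)\le W(S)$.

  For (b), start from $y^0=a$, obtain $y^k$ in the same way from the pair $y^{k-1}\le b$, and put $y=y^d$. A trade that has been raised to $b$ stays there, so $y=b$ on $\Omega_i$ for $i\in S$. By induction on $k$,
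  \begin{align}
    \E[b-y]=(1-\theta)^d(b-a),
    \qquad
    \E[\bar v_i(b)-\bar v_i(y)]\le(1-\theta)^d\bigl(\bar v_i(b)-\bar v_i(a)\bigr).
  \end{align}
  When $i\in S$, the quantities inside both expectations vanish (the first on $\Omega_i$). Dividing by $\Pr[i\notin S]=1-\theta$ proves \eqref{eq:boost-mean} and \eqref{eq:boost-value}.
\end{proof}

\section{Approximately Efficient Mechanisms}
\label{sec:main}

We now bound the value of the LP \eqref{eq:SB} from below. Its dual yields an inequality that every fractional allocation rule must satisfy. We apply this inequality to a sequence of rules built from one averaged allocation.

\subsection{Undetectable Misreports}

We add a symbol $\bot$ to each $\calV_i$. A firm with entry $\bot$ is \emph{absent}, and $\bot$ is read as the zero valuation. Let $q_\rho$ be the law of a profile drawn from $q$ in which each entry is then kept independently with probability $\rho$, and is otherwise replaced by $\bot$.

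A \emph{filter} for firm $i$ is a nonnegative matrix $K$, indexed by the original types in $\calV_i$, whose row sums are at most one. It turns $s$ into $s'$ with probability $K(s,s')$ and into $\bot$ with the remaining probability, and it leaves $\bot$ unchanged. We say that $K$ has \emph{rate} $\kappa$ if
\begin{align}
  \sum_{s}q(s,v_{-i})\,K(s,s')=\kappa\,q(s',v_{-i}),\qquad\forall s',v_{-i}.
  \label{eq:rate}
\end{align}
Because \eqref{eq:rate} holds for each $v_{-i}$ separately, such a filter has the same effect on the law of the profile as keeping firm $i$ independently with probability $\kappa$. This remains true whatever independent randomization is applied to the other entries. In particular, filters of rate $\kappa$ applied to all firms turn $q_\rho$ into $q_{\rho\kappa}$. This is why we do not need independent types.

\begin{lemma}
  There are $\varepsilon\in(0,1]$ and matrices $H_i$, indexed by the original types in $\calV_i$, with the following properties. For every $t\ge0$, $e^{tH_i}$ is a filter of rate $e^{-t}$ with row sums at most $e^{-\varepsilon t}$. For every randomized allocation rule $\phi$,
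  \begin{align}
    -\sum_{i\in\calN}\sum_{v}q(v)\sum_{s}H_i(v_i,s)\,\E\bigl[v_i(\phi(s,v_{-i}))\bigr]\le\varepsilon\,\SB.
    \label{eq:dual}  \end{align}
  \label{lem:dual}
\end{lemma}
\begin{proof}
  Take optimal dual multipliers $r_i(s,s')$ for \eqref{eq:bnic}, $r_i(s)$ for \eqref{eq:ir}, and $\gamma$ for \eqref{eq:wbb}. The Lagrangian is at most $\SB$ for every $\phi$ and every $\tau$. Let $\varepsilon=1/(1+\gamma)$ and
  \begin{align}
    H_i(s,s')=\varepsilon\,r_i(s,s')\quad(s'\ne s),
    \qquad
    H_i(s,s)=-\varepsilon\Bigl(1+r_i(s)+\sum_{s'\ne s}r_i(s,s')\Bigr).
  \end{align}
  The objective equals $\sum_{i,s}U_i(s,s)+\E[\sum_i\tau_i]$. So $\varepsilon$ times the Lagrangian is
  \begin{align}
    \E\Bigl[\sum_i\tau_i\Bigr]-\sum_i\sum_{s,s'}H_i(s,s')\,U_i(s,s').
  \end{align}
  Setting $\tau=0$ gives \eqref{eq:dual}. Payments are unrestricted, so the coefficient of each $\tau_i(s',v_{-i})$ must vanish:
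  \begin{align}
    \sum_sq(s,v_{-i})\,H_i(s,s')=-q(s',v_{-i}).
  \end{align}
  This gives the rate of $e^{tH_i}$. The other claims hold because $H_i$ is nonnegative off the diagonal and has row sums at most $-\varepsilon$.
\end{proof}

Fix these matrices, and put $P_i\equiv e^{H_i}$ and $\rho_0\equiv1-1/e$. For a profile $Y$, let $Y^{i,m}$ be the random profile obtained by applying the filter $P_i^m$ to entry $i$.

A \emph{fractional rule} maps each profile $Y$, possibly with absent firms, to a random vector $y(Y)\in[0,1]^\Omega$ that vanishes on the trades of absent firms. Its \emph{advantage} is
\begin{align}
  J(y)\equiv\sum_{i\in\calN}\E_{Y\sim q_{\rho_0}}\Bigl[\bar Y_i\bigl(y(Y)\bigr)-\bar Y_i\bigl(y(Y^{i,1})\bigr)\Bigr].
  \label{eq:J}
\end{align}
In both terms, the outcome is evaluated by the closure $\bar Y_i$ of the true type.

\begin{lemma}
  Every fractional rule satisfies $J(y)\le\rho_0\,\varepsilon\,\SB$.
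  \label{lem:J}
\end{lemma}
\begin{proof}
  Round each realization of $y(Y)$ by Lemma~\ref{lem:round}, using the valuations in $Y$, and call the result $\Phi(Y)$. The matrix $K_i\equiv\int_0^1e^{tH_i}\,dt$ is a filter of rate $\rho_0$, and $-H_iK_i=I-P_i$. Let $\phi(v)$ apply $K_j$ to every entry $v_j$, obtaining a profile $Y$, and then output $\Phi(Y)$.

  An absent firm receives no trades. So the $i$th term on the left of \eqref{eq:dual} is
  \begin{align}
    \E\Bigl[v_i\bigl(\Phi(v_i,Y_{-i})\bigr)-v_i\bigl(\Phi((v_i,Y_{-i})^{i,1})\bigr)\Bigr].
  \end{align}
  The rounding attains the closure of $v_i$ in the first term and cannot exceed it in the second. Moreover, $(v_i,Y_{-i})$ has the law $q_{\rho_0}$ conditioned on the presence of $i$. Hence this expectation is at least $1/\rho_0$ times the $i$th term of \eqref{eq:J}.
\end{proof}

Since $\varepsilon$ can be arbitrarily small, we will need to add up this inequality over about $1/\varepsilon$ rules while keeping the total error bounded.

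\subsection{An Averaged Allocation}
\label{sec:average}

The efficient allocation can change completely after one misreport. We smooth it by averaging over repeated misreports. Let
\begin{align}
  L\equiv\log_2(2d)\ge2,\qquad
  \eta\equiv\frac1{18L},\qquad
  \delta\equiv\frac{\eta}{1+\eta},\qquad
  \rho\equiv\frac{\rho_0}{2},\qquad
  A_i\equiv\delta\sum_{m\ge0}(1-\delta)^mP_i^m.
\end{align}
Each $A_i$ is a filter of rate $\kappa\equiv\delta\sum_m(1-\delta)^me^{-m}\ge\delta$.

For each profile $Y$, fix an efficient set $\phi^\star(Y)$ of trades among the firms present in $Y$. For a profile $Z$, let $\hat Z$ be obtained by applying $A_j$ independently to every entry $Z_j$, and define
\begin{align}
  x(Z)\equiv\E\bigl[\one_{\phi^\star(\hat Z)}\mid Z\bigr],\qquad
  z^i(Z)\equiv\E\bigl[\one_{\phi^\star(Z_i,\hat Z_{-i})}\mid Z\bigr],\qquad
  w^i(Z)\equiv\E\bigl[x(Z^{i,1})\mid Z\bigr].
\end{align}
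Since $A_i=\delta I+(1-\delta)P_iA_i$, for every $i$ we have
\begin{align}
  (1+\eta)\,x(Z)=\eta\,z^i(Z)+w^i(Z).
  \label{eq:recursion}
\end{align}
With $Z\sim q_\rho$ and $\lambda\in[0,1]$, let
\begin{align}
  g(\lambda)\equiv\sum_i\E\bigl[\bar Z_i(\lambda x(Z))\bigr],\qquad
  D(\lambda)\equiv\sum_i\E\bigl[\bar Z_i(\lambda w^i(Z))\bigr],\qquad
  f\equiv\sum_i\E\bigl[\bar Z_i(z^i(Z))\bigr].
\end{align}
Thus $g(\lambda)$ is the value of conducting a fraction $\lambda$ of the averaged allocation, and $D(\lambda)$ bounds what the firms obtain from it by misreporting. The function $g$ is continuous and concave, and $g(0)=0$. Let $\zeta$ maximize $g$ on $[0,1]$, and put
\begin{align}
  M\equiv g(\zeta)\ge0.
\end{align}

\begin{lemma}
  We have $f\ge\rho^d\delta^{d-1}\,\FB$. For $\mu\in[0,1]$ and $\mu'\equiv(1+\eta)\mu/(1+\eta\mu)\in[\mu,1]$, we have
  \begin{align}
    D(\mu)\le(1+\eta\mu)\,g(\mu')-\eta\mu f.
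    \label{eq:D}
  \end{align}
  Moreover, $f\le M+\rho_0\,\SB/\eta$.
  \label{lem:average}
\end{lemma}
\begin{proof}
  By the definition of the closure, $f\ge\sum_i\E[Z_i(\phi^\star(Z_i,\hat Z_{-i}))]$. On profiles where $i$ is present, the law of $(Z_i,\hat Z_{-i})$ is $1/\kappa$ times that of $\hat Z\sim q_{\rho\kappa}$. Lemma~\ref{lem:random}(a) then gives
  \begin{align}
    f\ge\frac1\kappa\,\E\Bigl[\sum_i\hat Z_i(\phi^\star(\hat Z))\Bigr]\ge\frac{(\rho\kappa)^d}{\kappa}\,\FB\ge\rho^d\delta^{d-1}\,\FB.
  \end{align}

  By \eqref{eq:recursion},
  \begin{align}
    \mu'x(Z)=\frac{\eta\mu}{1+\eta\mu}\,z^i(Z)+\frac{1}{1+\eta\mu}\,\mu w^i(Z).
  \end{align}
  Applying the concave function $\bar Z_i$, taking expectations, and summing over $i$ proves \eqref{eq:D}.

  For the last claim, consider the rule that forms $Z$ from $Y$ by keeping each entry independently with probability $1/2$, and then outputs $x(Z)$. By Jensen's inequality, its advantage is at least $g(1)-D(1)$. By \eqref{eq:D}, this is at least $\eta(f-g(1))\ge\eta(f-M)$. Now apply Lemma~\ref{lem:J} and $\varepsilon\le1$.
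\end{proof}

\subsection{Rare Types}
\label{sec:rare}

It remains to bound $M$, and this is the main step. Our $m$th rule gives the fraction $\zeta$ of the averaged allocation to some of the firms that are still present after $m$ misreports. The other firms start from a fraction $\lambda_m$ that is large compared with the disturbance caused by those few firms.

\begin{lemma}
  $M\le5\,\SB$.
  \label{lem:rare}
\end{lemma}
\begin{proof}
  We may assume that $M>0$, so $\zeta>0$. Let $r\equiv\min\{e^{\varepsilon-1},1/2\}$. For $m\ge0$, let
  \begin{align}
    \theta_m\equiv r^m,\qquad
    \lambda_m\equiv\zeta\min\{1,\,d\theta_m/\eta\},\qquad
    \beta_m\equiv1-(1-\theta_m)^{d-1},\qquad
    \mu_m\equiv(1-\beta_m)\lambda_m+\beta_m\zeta.
  \end{align}
  Since $1<re\le e^\varepsilon$, Lemma~\ref{lem:dual} shows that $(re)^mP_i^m$ is a filter. Its rate is $\theta_m$.

  \medskip\noindent\emph{The rules.}
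  Given $Y$, the rule $y^m$ forms a profile $Z$ and a set $S$ of marked firms. Independently for each $i$, it does one of the following:
  \begin{enumerate}
    \item With probability $(1-\theta_m)/2$, it sets $Z_i=Y_i$ and leaves $i$ unmarked.
    \item With probability $1/2$, it obtains $Z_i$ from $Y_i$ by the filter $(re)^mP_i^m$ and marks $i$.
    \item With probability $\theta_m/2$, it sets $Z_i=\bot$.
  \end{enumerate}
  Whenever the result is $Z_i=\bot$, the firm is instead marked independently with probability $\theta_m$. The rule outputs the vector of Lemma~\ref{lem:random}(b) for the valuations $Z$, the bounds $a=\lambda_mx(Z)$ and $b=\zeta x(Z)$, and the set $S$. This vector vanishes on the trades of absent firms, so $y^m$ is a fractional rule.

  Including their probabilities, the first two branches are filters of rates $(1-\theta_m)/2$ and $\theta_m/2$. Fix $i$ and apply \eqref{eq:rate} to each $j\ne i$. We find that $S\setminus\{i\}$ is a $\theta_m$-sample independent of $(Y_i,Z_{-i})$. We also find that, on profiles where $i$ is present, the law of $(Y_i,Z_{-i})$ is $2q_\rho$.

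  \medskip\noindent\emph{Their advantages.}
  We split the $i$th term of $J(y^m)$ according to the branch used for $i$. The third branch contributes zero.

  In the first branch, \eqref{eq:boost-value} bounds the value of a truthful report from below. If the input of $i$ has instead passed through $P_i$, then by \eqref{eq:boost-mean} the mean output on $\Omega_i$, given the true $(Y_i,Z_{-i})$, is $\mu_mw^i(Y_i,Z_{-i})$. Jensen's inequality bounds the value of this misreport from above. Summed over $i$, the first branch therefore contributes at least
  \begin{align}
    (1-\theta_m)\bigl[(1-\beta_m)g(\lambda_m)+\beta_mg(\zeta)-D(\mu_m)\bigr]\ge-\Delta_m,
    \qquad
    \Delta_m\equiv\max\{0,\,D(\mu_m)-g(\lambda_m)\}.
  \end{align}

  In the second branch, the output on $\Omega_i$ is exactly $\zeta x(Z)$. Summed over $i$, this branch contributes $(re)^m(h_m-h_{m+1})$, where
  \begin{align}
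    h_m\equiv\sum_i\E_{Z\sim q_\rho}\Bigl[\bar Z_i\bigl(\zeta x(Z^{i,m})\bigr)\Bigr].
  \end{align}
  Here $h_0=M$. Also $h_m\to0$, because the values are bounded and $i$ is present in $Z^{i,m}$ with probability $\rho e^{-m}$.

  Lemma~\ref{lem:J} now gives $(re)^m(h_m-h_{m+1})-\Delta_m\le\rho_0\varepsilon\,\SB$. Multiplying by $(re)^{-m}\le1$ and summing over $m$, we obtain
  \begin{align}
    M-\sum_{m\ge0}\Delta_m
    \le\frac{\rho_0\,\varepsilon}{1-(re)^{-1}}\,\SB
    =\max\Bigl\{\frac{\rho_0\,\varepsilon}{1-e^{-\varepsilon}},\,\frac{\rho_0\,\varepsilon}{1-2/e}\Bigr\}\,\SB
    \le\frac52\,\SB.
    \label{eq:sum}
  \end{align}
  The last step uses $1-e^{-\varepsilon}\ge\rho_0\varepsilon$ on $[0,1]$ and $\rho_0/(1-2/e)<5/2$.

  \medskip\noindent\emph{The errors.}
  By \eqref{eq:D}, $f\ge0$, and $g\le M$,
  \begin{align}
    D(\mu_m)-g(\lambda_m)\le g(\mu_m')-g(\lambda_m)+\eta\mu_mM.
    \label{eq:error}
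  \end{align}
  If $d\theta_m\ge\eta$, then $\lambda_m=\zeta$ maximizes $g$, and so $\Delta_m\le\eta M$. Since $r\le1/2$, there are at most $1+\log_2(d/\eta)$ such $m$.

  For every other $m$, we have $\beta_m\zeta\le d\theta_m\zeta=\eta\lambda_m$. Hence
  \begin{align}
    \mu_m\le(1+\eta)\lambda_m,\qquad
    \lambda_m\le\mu_m'\le(1+\eta)^2\lambda_m\le(1+3\eta)\lambda_m,\qquad
    \lambda_{m+1}\le\lambda_m/2.
  \end{align}
  The function $g$ is concave, and it is nondecreasing on $[0,\zeta]$. Therefore
  \begin{align}
    g(\mu_m')-g(\lambda_m)
    \le(\mu_m'-\lambda_m)\,\frac{g(\lambda_m)-g(\lambda_{m+1})}{\lambda_m-\lambda_{m+1}}
    \le6\eta\bigl(g(\lambda_m)-g(\lambda_{m+1})\bigr).
  \end{align}
  These upper bounds are nonnegative, and over these $m$ they telescope to at most $6\eta M$. Over the same $m$, we have $\sum_m\mu_m\le2\sum_m\lambda_m\le4$, so the last terms of \eqref{eq:error} sum to at most $4\eta M$. Altogether,
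  \begin{align}
    \sum_{m\ge0}\Delta_m\le\eta\bigl(11+\log_2(d/\eta)\bigr)M\le\frac{15+L+\log_2L}{18L}\,M\le\frac M2,
  \end{align}
  because $L\ge2$. Together with \eqref{eq:sum}, this proves the lemma.
\end{proof}

\subsection{The Guarantee}

We can now state and prove our main result.

\begin{theorem}
  Consider a trading network of depth $d$ in which each $\calV_i$ is a finite set of fully substitutable valuations. For every prior $q$ on $\calV$, there is a mechanism that satisfies BNIC, \interim{} IR, and \exante{} WBB and whose expected total value is at least
  \begin{align}
    \bigl(60\log_2(2d)\bigr)^{-d}\,\FB.
  \end{align}
  If the types are independent across firms, the payments can also be chosen to sum to zero at every profile.
  \label{thm:main}
\end{theorem}
\begin{proof}
  By Lemmas~\ref{lem:average} and~\ref{lem:rare},
  \begin{align}
    \rho^d\delta^{d-1}\,\FB\le f\le(5+18\rho_0L)\,\SB\le18.5\,L\cdot\SB.
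  \end{align}
  Since $1/\delta=18L+1\le18.5\,L$ and $18.5/\rho<60$, we obtain $\FB\le(60L)^d\,\SB$. An optimal solution of the LP \eqref{eq:SB} is the required mechanism.

  For independent types, we use the standard rebalancing of payments \cite{borgers2009}. Discard the types of probability zero, which changes neither $\FB$ nor $\SB$. Let $n=|\calN|$, $T_i(s)=\E[\tau_i(s,v_{-i})]$, and $t_i=\E[\tau_i(v)]$, and define
  \begin{align}
    \tau_i'(v)=T_i(v_i)-\frac1{n-1}\sum_{j\ne i}\bigl(T_j(v_j)-t_j\bigr)-\frac1n\sum_jt_j.
  \end{align}
  These payments sum to zero. They lower the expected payment of every report by the same amount $\frac1n\sum_jt_j\ge0$, so BNIC and \interim{} IR are preserved.
\end{proof}

\section{Conclusion}

We have shown that, in fully substitutable trading networks, the worst-case cost of private information is bounded in terms of how many firms a chain can visit. The width of the network, the number of goods, and the correlation between types do not enter the bound. By Theorems~\ref{thm:depth} and~\ref{thm:main}, the worst ratio $\SB/\FB$ at depth $d$ lies between $(60\log_2(2d))^{-d}$ and $4d\,e^{-d/18}$. By Theorem~\ref{thm:xos}, substitutability cannot be replaced by XOS.

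Several questions remain. Our two bounds differ by a factor of order $\log\log d$ in the exponent, which comes from the first $O(\log d)$ rules in the proof of Lemma~\ref{lem:rare}. We do not know whether the constant $1/2$ for additive two-sided markets extends to all fully substitutable networks of depth two. Finally, our proof bounds the optimum of a large LP for a known prior. It is open whether a comparable guarantee can be computed in time polynomial in the size of the network, or learned from samples in the manner proposed by \citet{osogami2022}.

\end{document}
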